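# The Price of Enclosure in Matched-Pair Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An active matched-pair design is asked to do two things: detect a treatment effect with fewer pairs than random enrollment, and keep every responder inside its enrollment region. We determine how far these goals are compatible. Each covariate value $x$ has a local testing cost, the number of random pairs needed to rule out the responder regions that contain $x$. Up to logarithmic factors, random enrollment pays the maximum of this cost and the best enclosing design pays its population average. On a finite covariate space, the formula for enclosing designs is exact up to universal constants when the enclosure error is small enough.

For every symmetric class of regions with prevalence at least $p$, enclosure limits the saving over random enrollment to a factor $O(\log(2/p))$, and this factor is attained. For conjunctions of binary covariates only a constant factor is saved, and enclosure can square the budget. For linear rules on a square, by contrast, the budget falls from at least order $1/p$ to exactly order $\log^2(1/p)$.

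## 1 Introduction

A matched-pair experimental design (MPED) treats one member of each pair of similar participants and compares their outcomes. If few people respond to the treatment, most randomly enrolled pairs carry no signal. Li, Dasarathy and Berisha (2025) therefore proposed *MPED-RobustCAL*, which narrows enrollment as data arrive. Its distinguishing guarantee is *enclosure*: with high probability, the enrollment region always contains every responder.

Their theory bounds the number of labels needed to approximate the responder region, and their evidence for improved power comes from simulations. They note that enclosure sacrifices some power, without quantifying the loss. This leaves a basic question: **how many pairs are needed to detect an effect if no responder may be turned away?**

**Related Work.** Enclosure comes from disagreement-based active learning (Balcan et al., 2006; Hanneke, 2014). Similar guarantees appear in selective classification (Gelbhart and El-Yaniv, 2019) and subgroup selection (Reeve et al., 2023), where the objective is the quality of the reported set.

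Detection of an unknown set from non-adaptive data is studied by Ingster and Suslina (2003), Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Unrestricted adaptive sampling is known to help for sparse signals (Haupt et al., 2011; Castro, 2014; Malloy and Nowak, 2014), and the logarithmic saving in Proposition 4.3(a) is familiar from that work. Shao et al. (2026) trade power against preservation of the population mixture in enrichment trials. To our knowledge, the optimal detection budget under enclosure has not been determined before.

**In this paper**, we bound that budget over all enclosing designs and all tests. The contributions are as follows.

- We give a formula for the optimal budget, and a design attaining it, for every class on a finite covariate space (Theorem 4.1). The two bounds differ by at most one logarithm, which cannot be removed in general.
- We show that in symmetric classes, even a constant true positive rate limits the saving to a logarithmic factor (Theorem 4.5).
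- We find the exact order of the budget for conjunctions, for linear rules on convex bodies, and for high-dimensional Gaussian linear rules (Section 5).

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Data model

Candidates $X_1,X_2,\dots$ are i.i.d. from a known distribution $P$ on $\mathcal X$. Enrolling candidate $t$ with an exact match reveals the treated-minus-control difference
$$D_t=\Delta(X_t)+\xi_t,$$
where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the candidates. This is the model of Li et al., scaled to unit noise.

Fix $\gamma\in(0,1]$. The responder region is $\Omega=\{x:\Delta(x)\ge\gamma\}$. It belongs to a known class $\mathcal C$, whose members all have probability at least $p>0$.

Fix sets of admissible effect sizes with $0\in I_0\subseteq[0,\gamma)$ and $2\gamma\in I_1\subseteq[\gamma,\infty)$. For $\mathcal A\subseteq\mathcal C$, the hypotheses are
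$$H_0:\ \Delta\equiv0,\qquad H_1(\mathcal A):\ \Delta\text{ takes values in }I_0\cup I_1\text{ and }\Omega\in\mathcal A .$$
All results hold for every such choice of $I_0$ and $I_1$. The largest choice allows all nonnegative effects. The choice $I_0=[0,\gamma/2]$, $I_1=[3\gamma/2,\infty)$ satisfies the bounded noise assumption of Li et al.

### 2.2 Testing under random enrollment

**Definition 2.1.** For $\varepsilon\le1/20$, let $n_\varepsilon(\mathcal A)$ be the least $n\ge0$ for which some randomized test based on $(X_t,D_t)_{t\le n}$ accepts $H_0$

- with probability at least $1/2$ under $H_0$, and
- with probability at most $\varepsilon$ under every alternative in $H_1(\mathcal A)$.

Write $\mathcal C_x=\{\Omega\in\mathcal C:x\in\Omega\}$. The *local testing cost* at $x$ is $n_\varepsilon(x)=n_\varepsilon(\mathcal C_x)$. The *global testing cost* is $n_*=n_{1/20}(\mathcal C)$.

## 3 Problem Setup

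Before seeing candidate $t$, a *design* either stops and decides, or chooses an enrollment region $R_t$. It may use everything observed so far and private randomness. It observes $D_t$ exactly when $X_t\in R_t$. Let $\tau$ be the number of candidates screened.

Screening is free. The design has *budget* $B$ if it never enrolls more than $B$ pairs. It is *successful* if its Type I error is at most $0.05$ and its power is at least $0.95$ throughout $H_1(\mathcal C)$.

**Definition 3.1 (Enclosure).** For $\delta\le1/20$, a design is *$\delta$-enclosing* if, under every alternative,
$$\Pr(\Omega\subseteq R_t\text{ for all }t\le\tau)\ge1-\delta .$$

This is the property that Li et al. establish for *MPED-RobustCAL*, under bounded noise, in the proof of their Theorem 4.5. We compare the smallest budgets of three kinds of successful design:

- $B_{\rm conv}$, for conventional designs, which use $R_t=\mathcal X$;
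- $B_{\rm enc}(\delta)$, for $\delta$-enclosing designs, with $B_{\rm enc}=B_{\rm enc}(1/20)$;
- $B_{\rm free}$, for unrestricted designs.

Clearly $B_{\rm free}\le B_{\rm enc}(\delta)\le B_{\rm conv}$. Repeating a test (Lemma A.1) shows that $B_{\rm conv}\asymp n_*$.

## 4 Matched-Pair Experimental Design under Enclosure

This section states the general results. Proofs are in the appendices.

### 4.1 Label complexity of enclosing designs

**Theorem 4.1.** *For every $P$, $\mathcal C$ and $\delta\le1/20$,*
$$B_{\rm enc}(\delta)\ \ge\ c\int\min\{n_\delta(x),\,n_*\}\,dP(x).\tag{1}$$
*If $\mathcal X$ is finite and every $\Omega\in\mathcal C$ has at most $m$ elements, then*
$$B_{\rm enc}(\delta)\ \le\ C\int\min\{n_{\delta/m}(x),\,n_*\}\,dP(x).\tag{2}$$
*The two integrals differ by at most a factor $C\big(1+\frac{\log m}{\log(1/\delta)}\big)$. In particular, (1) is sharp up to a universal constant whenever $\delta\le1/m$.*

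On an infinite space, (1) is understood to hold for every measurable minorant of the integrand.

**Remark 4.2.** For finite $\mathcal X$, Lemma A.1 and a union bound give
$$\max_x n_{1/20}(x)\le n_*\le C\log(2|\mathcal X|)\,\max_x n_{1/20}(x).$$
So, up to logarithms, random enrollment pays the largest local cost and enclosure pays the average one.

The design behind (2) runs a separate test for each $x$. The difficulty is that the test for $x$ may need outcomes at points that have already been dropped. The design replaces those outcomes by simulated noise. While enclosure holds, this leaves the responder region unchanged. A related device, inferring unqueried labels, is used by Dasgupta et al. (2007).

> **Algorithm 1 (input: $\delta$ and a budget $B$)**
>
> 1. Put $\delta'=\delta/(256m)$ and $R=\bigcup_{\Omega\in\mathcal C}\Omega$. For each $x\in R$, fix a test $\psi_x$ attaining $n_x:=n_{\delta'}(x)$.
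> 2. Fix a test $\psi$ against $H_1(\mathcal C)$ that uses $n'\le Cn_*$ observations and has both errors at most $0.01$.
> 3. For epochs $j=0,\dots,\lceil\log_2n'\rceil$:
>    - Screen $2^j$ candidates. Enroll those in $R$, and give each of the others a fresh $\mathcal N(0,1)$ outcome.
>    - For each $x\in R$ with $k=\lfloor2^j/n_x\rfloor\ge1$, apply $\psi_x$ to $k$ disjoint blocks of this epoch. Remove $x$ from $R$ if at least $k/4$ blocks accept $H_0$.
> 4. Return the decision of $\psi$ on the last epoch.
>
> If $B$ pairs have been enrolled at any point, stop and reject $H_0$.

**Proposition 4.3.** *Let $P$ be uniform on $M$ points, and let $\mathcal C$ consist of all $k$-element sets. Then $n_{1/20}(x)\le CM/\gamma^2$ for every $x$. Moreover:*

*(a) If $k=1$, then $B_{\rm enc}\le CM/\gamma^2$ and $B_{\rm conv}\ge cM\log M/\gamma^2$.*

*(b) If $k=\lfloor M^{1/4}\rfloor$ and $M$ is large, then $B_{\rm enc}\ge cM\log M/\gamma^2$.*

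Part (b) shows that $\delta/m$ cannot be replaced by $\delta$ in (2).

### 4.2 Symmetric classes

Call $(P,\mathcal C)$ *symmetric* if a compact group acts measurably on $\mathcal X$, preserves $\mathcal C$, and satisfies $gx\sim P$ for every $x$ when $g$ is Haar distributed. Examples are the linear rules of prevalence at least $p$ under the uniform law on a sphere or on $\{-1,1\}^d$.

In this setting a much weaker requirement than enclosure is already costly. It concerns the true positive rate (TPR), which Li et al. use to compare designs empirically.

**Definition 4.4.** A design has *TPR at least $r$* if, under every alternative,
$$\mathbb E\left[\frac{P(R_t\cap\Omega)}{P(\Omega)}\ \middle|\ t\le\tau\right]\ge r\qquad\text{whenever }\Pr(t\le\tau)\ge\tfrac14 .$$

Every $\delta$-enclosing design has TPR at least $1-4\delta\ge4/5$.

**Theorem 4.5.** *If $(P,\mathcal C)$ is symmetric, every successful design with TPR at least $r\in(0,1]$ has budget at least*
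$$\frac{c\,r^2}{\log(2/(rp))}\,B_{\rm conv}.$$
*In particular, $B_{\rm enc}\ge cB_{\rm conv}/\log(2/p)$.*

Proposition 4.3(a) shows that the logarithm is attained. We do not claim that the dependence on $r$ is optimal.

**Clinical Implications.** An enclosing trial saves many pairs only if most of the population is much easier to rule out than its hardest part. This can be assessed before the trial, from $P$ and the hypothesized class of effects. When it fails, no choice of classifier or sequential test can restore the saving.

## 5 Instantiations

### 5.1 Conjunctions of binary covariates

**Theorem 5.1.** *Let $P$ be uniform on $\{-1,1\}^d$. Let $\mathcal C$ consist of the subgroups obtained by fixing $k$ coordinates, where $1\le k\le d/2$, so that $p=2^{-k}$. For every $\delta\le1/20$,*
$$B_{\rm enc}(\delta)\asymp B_{\rm conv}\asymp\frac1{\gamma^2}\min\left\{\frac{k\log(d/k)}{p},\ \frac1{p^2}\right\},\qquad B_{\rm free}\asymp\frac1{\gamma^2p}.$$

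Thus enclosure removes all but a constant factor of the benefit of active enrollment. For large $d$ it raises the budget from order $1/p$ to order $1/p^2$.

### 5.2 Linear rules

For a convex body $K\subset\mathbb R^d$ of volume one, a *cap* is the intersection of $K$ with a closed half-space. Let $v(x)$ be the smallest volume of a cap containing $x$, that is, the Tukey depth of $x$.

**Theorem 5.2.** *Let $p\le1/4$, and let $\mathcal C$ consist of the closed half-spaces of probability at least $p$.*

*(a) If $P$ is uniform on $K$, then $B_{\rm conv}\ge c/(\gamma^2p)$ and, with constants depending only on $d$,*
$$B_{\rm enc}\asymp\frac1{\gamma^2}\int_K\frac{dx}{\max\{p,v(x)\}}.$$

*(b) If $P=\mathcal N(0,I_d)$ and $d\ge8\log^2(1/p)$, then $B_{\rm enc}\ge c\gamma^{-2}\min\{d/p,\ 1/p^2\}$. If also $d\ge1/p$, then $B_{\rm enc}\asymp B_{\rm conv}\asymp1/(\gamma p)^2$.*

As $\varepsilon\to0$, the volume of $\{v\le\varepsilon\}$ has order $\varepsilon\log^{d-1}(1/\varepsilon)$ for a polytope and order $\varepsilon^{2/(d+1)}$ for a ball (Bárány and Larman, 1988). Summing over dyadic $\varepsilon\ge p$ gives the first two rows below, for fixed $K$ and $p\to0$.

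| Covariates | Order of $\gamma^2B_{\rm enc}$ | Order of $\gamma^2B_{\rm conv}$ |
|---|---|---|
| Uniform on a polytope | $\log^d(1/p)$ | at least $1/p$ |
| Uniform on a ball, $d\ge2$ | $p^{-(d-1)/(d+1)}$ | at least $1/p$ |
| Gaussian, $d\ge1/p$, $p$ small | $1/p^2$ | $1/p^2$ |

The synthetic experiment of Li et al. uses a half-plane in the unit square, where the attainable saving is very large. In the last row, no enclosing design improves by more than a constant factor on a paired $z$-test with random enrollment.

## 6 Conclusion

The budget of an enclosing design is governed by the population average of the local testing cost. Enclosure is therefore compatible with large savings for low-dimensional linear rules on convex bodies, and with at most logarithmic savings in symmetric classes.

The results assume exact matching, Gaussian noise, and fixed level and power. Algorithm 1 need not be computationally efficient. For fixed $\delta$, Theorem 4.1 determines the budget of a general finite class only to within a factor $\log m$.

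## A Auxiliary Lemmas

These lemmas are versions of standard tools: repetition of tests, the second-moment bound, and Wald's sequential test. We write $\Pr_0$ and $\mathbb E_0$ for probability and expectation under $H_0$.

**Lemma A.1.** *Suppose a test on $n$ observations accepts with probability at least $1/4$ under $H_0$, and at most $\varepsilon\le1/20$ under $H_1(\mathcal A)$. Then for every $k\ge1$, some test on $kn$ observations has Type I error at most $e^{-k/200}$ and Type II error at most $\varepsilon^{k/40}$. Consequently, for $\varepsilon'\le\varepsilon$,*
$$n_{\varepsilon'}(\mathcal A)\le Cn\,\frac{\log(1/\varepsilon')}{\log(1/\varepsilon)} .$$

*Proof.* Run $k$ independent copies, and accept if at least $k/5$ accept. Hoeffding's inequality bounds the Type I error. The Chernoff bound gives Type II error at most $(5e\varepsilon)^{k/5}$, and $5e\varepsilon\le\varepsilon^{1/8}$ for $\varepsilon\le1/20$. ∎

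**Lemma A.2.** *Let $\Omega,\Omega'$ be independent draws from a distribution on $\mathcal A$. If $u>0$ and $\mathbb E\,e^{uP(\Omega\cap\Omega')}\le b$, then $n_{1/20}(\mathcal A)\ge u/(108\,b\gamma^2)$.*

*Proof.* Let $L$ be the likelihood ratio, on $n$ observations, of the mixture of the alternatives $2\gamma\mathbf 1_\Omega$. Since $\gamma\le1$,
$$\mathbb E_0L^2=\mathbb E\big[1+(e^{4\gamma^2}-1)P(\Omega\cap\Omega')\big]^n\le\mathbb E\,e^{54\gamma^2nP(\Omega\cap\Omega')}.\tag{3}$$
If $54\gamma^2n\le u/(2b)$, convexity gives $\mathbb E_0L^2-1\le(b-1)/(2b)\le1/2$. The total variation distance between the mixture and the null is then at most $\frac12\sqrt{1/2}<0.45$. A test as in Definition 2.1 requires distance at least $0.45$. ∎

**Lemma A.3.** *Let $W_1,\dots,W_N$ have positive probability, let $\kappa\in(0,1]$, and let $\varepsilon\le1/20$. There is a design with budget $CN\log(1/\varepsilon)/(\kappa\gamma)^2$ and Type I error at most $0.01$ that has the following property. If $P(\Omega\cap W_i)\ge\kappa P(W_i)$, then with probability at least $1-\varepsilon$ it keeps $W_i\subseteq R_t$ throughout and rejects $H_0$.*

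*Proof.* Put $\mu=\kappa\gamma$. For each $i$, keep the sum of $D_t-\mu/4$ over the candidates in $W_i$. Retire $W_i$ when this sum falls to $-(2/\mu)\log(1/\varepsilon)$ or below. Enroll from the union of the unretired sets. Accept $H_0$ if all sets retire, and otherwise reject when the budget is reached.

Under $H_0$, a set survives $s\ge16\log(1/\varepsilon)/\mu^2$ of its observations only if their noise sums to more than $s\mu/8$. This has probability at most $e^{-s\mu^2/128}$. Each set therefore uses at most $C\log(1/\varepsilon)/\mu^2$ observations in expectation, and Markov's inequality gives the Type I bound.

Under the stated alternative, $\Delta\ge\gamma\mathbf 1_\Omega$. Using $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\mathbb E\big[e^{-(\mu/2)(D-\mu/4)}\mid X\in W_i\big]\le e^{\mu^2/4}\big(1-\kappa+\kappa e^{-\mu\gamma/2}\big)\le1 .$$
By Ville's inequality, $W_i$ retires with probability at most $\varepsilon$. If it does not retire, the budget is reached and $H_0$ is rejected. ∎

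We also use two elementary facts.

- Comparing the mean of the $D_t$ with $\gamma p/2$ gives $B_{\rm conv}\le C/(\gamma p)^2$.
- If $J$ is the size of the intersection of two independent uniform $k$-subsets of an $M$-element set, then for $z\ge1$ (Hoeffding, 1963),
$$\mathbb E z^J\le(1+kz/M)^k.\tag{4}$$

## B Proof of Theorem 4.1

**Lower bound.** Take a successful $\delta$-enclosing design with budget $B$. The candidate $X_t$ is independent of $R_t$ and of the event $\{t\le\tau\}$. As in Pratt's (1961) identity for confidence sets, Fubini's theorem gives
$$B\ge\mathbb E_0[\text{pairs enrolled}]=\int\sum_{t\ge1}\Pr\nolimits_0(t\le\tau,\ x\in R_t)\,dP(x).\tag{5}$$

Fix $x$ and $t$, and consider the events
$$E=\{\tau<t\text{ and }H_0\text{ is accepted}\},\qquad E_x=\{t\le\tau,\ x\notin R_t\}.$$
Both are determined by $(X_s,D_s)_{s<t}$ and private randomness. Each can therefore serve as the acceptance event of a test on $t-1$ randomly enrolled pairs.

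Under $H_1(\mathcal C)$, the event $E$ has probability at most $1/20$. Under $H_1(\mathcal C_x)$, the event $E_x$ has probability at most $\delta$. By Lemma A.1, there is a universal $C_0$ such that
$$\Pr\nolimits_0(E)\ge\tfrac14\ \Rightarrow\ n_*\le C_0(t-1),\qquad \Pr\nolimits_0(E_x)\ge\tfrac14\ \Rightarrow\ n_\delta(x)\le C_0(t-1).$$

Put $u=\min\{n_\delta(x),n_*\}/C_0$. If $t-1<u$, both probabilities are below $1/4$. Since the Type I error is at most $1/20$,
$$\Pr\nolimits_0(t\le\tau,\ x\in R_t)\ge1-\tfrac1{20}-\tfrac14-\tfrac14=0.45 .$$
There are at least $u$ such values of $t$. Substituting in (5) proves (1).

**Upper bound.** We first analyze Algorithm 1 without the budget interruption. Let $R^{(j)}$ be the region used in epoch $j$.

*Enclosure.* Fix an alternative $\Delta$, and condition on a history with $\Omega\subseteq R^{(j)}$. The completed data of epoch $j$ are i.i.d. with effect function $\Delta\mathbf 1_{R^{(j)}}$. This function has responder region $\Omega$, and its values are admissible because $0\in I_0$. It therefore belongs to $H_1(\mathcal C_x)$ for every $x\in\Omega$.

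Consequently, a given $x\in\Omega$ tested on $k$ blocks is removed with conditional probability at most $2^k(\delta')^{\lceil k/4\rceil}$. For fixed $x$, the positive values of $k$ in different epochs are distinct. Summing over $x\in\Omega$ and over the first epoch in which a responder is removed gives
$$\Pr(\text{enclosure fails})\le m\sum_{k\ge1}2^k(\delta')^{\lceil k/4\rceil}\le4m\sum_{i\ge1}(16\delta')^i\le128m\delta'=\delta/2 .$$

*Errors.* If enclosure holds at the start of the last epoch, the data of that epoch follow an alternative in $H_1(\mathcal C)$. The Type II error is thus at most $\delta/2+0.01\le0.035$. Under $H_0$ the completed data have exactly the null law, so the Type I error is at most $0.01$.

*Enrollment under $H_0$.* By Hoeffding's inequality, a point tested on $k$ blocks survives with probability at most $e^{-k/8}$. Hence, for $x\in R^{(0)}$,
$$\sum_j2^j\Pr\nolimits_0(x\in R^{(j)})\le1+\sum_{j\ge0}2^{j+1}e^{-\lfloor2^j/n_x\rfloor/8}\le Cn_x .$$
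The left side is also at most the total number of candidates screened, which is at most $4n'\le Cn_*$. Lemma A.1 gives $n_x\le Cn_{\delta/m}(x)$. The expected enrollment $\Lambda$ under $H_0$ therefore satisfies
$$\Lambda\le C\int\min\{n_{\delta/m}(x),n_*\}\,dP(x).$$

*The budget.* On the event that nobody is enrolled, the run has the same law under every hypothesis. That event has probability at most the sum of the two errors, so $\Lambda\ge0.9$. Set $B=\lceil100\Lambda\rceil\le C\Lambda$. By Markov's inequality, the interruption adds at most $0.01$ to the Type I error. It cannot harm power or enclosure. This proves (2).

The comparison of the two integrals follows from Lemma A.1. ∎

## C Proof of Proposition 4.3

Among $CM/\gamma^2$ candidates, at least $C/(2\gamma^2)$ equal $x$ with high probability. Comparing their mean outcome with $\gamma/2$ gives $n_{1/20}(x)\le CM/\gamma^2$.

**(a)** The bound on $B_{\rm enc}$ is (2) with $m=1$. For the uniform prior and $u=M\log M$, we have $\mathbb E e^{uP(\Omega\cap\Omega')}\le2$. Lemma A.2 then gives the bound on $B_{\rm conv}$.

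**(b)** Fix $t$ with $t-1\le M\log M/(540\gamma^2)$. All limits below are as $M\to\infty$, uniformly in $t$, $\gamma$ and the design.

Let $L_x$ be the likelihood ratio of the effect $2\gamma\mathbf 1_{\{x\}}$ on $(X_s,D_s)_{s<t}$. The likelihood ratio of $2\gamma\mathbf 1_\Omega$ is $\prod_{x\in\Omega}L_x$. Under $H_0$, the $L_x$ have mean one and are uncorrelated, and
$$\mathbb E_0L_x^2=\mathbb E_0L_x^{-1}=\big(1+(e^{4\gamma^2}-1)/M\big)^{t-1}\le M^{0.1}.$$

Let $\Pr_\pi$ denote the law when $\Omega$ is uniform on $\mathcal C$ and $\Delta=2\gamma\mathbf 1_\Omega$. By (3) and (4), the second moment of its likelihood ratio is at most $(1+kM^{-0.9})^k\to1$. So $\Pr_\pi$ and $\Pr_0$ differ by $o(1)$ in total variation on the first $t-1$ observations.

By the inequalities of Chebyshev and Markov, the event
$$G=\Big\{\sum_xL_x\le M+M^{0.6},\quad\sum_xL_x^{-1}\le M^{1.2}\Big\}$$
has probability $1-o(1)$ under $\Pr_0$, and hence under $\Pr_\pi$. On $G$, Cauchy–Schwarz shows that every $R$ with $|R|\le M/2$ has $\sum_{x\notin R}L_x\ge M^{0.8}/4$. For such $R$,
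$$\binom Mk^{-1}\sum_{\Omega\subseteq R,\ |\Omega|=k}\ \prod_{x\in\Omega}L_x\le\Big(\frac{\sum_{x\in R}L_x}{M-k}\Big)^k\le(1-cM^{-0.2})^k\to0 .$$

Take a successful enclosing design, and let $F=\{t\le\tau,\ |R_t|\le M/2\}$. By change of measure, the last display gives
$$\Pr\nolimits_\pi(F\cap G\cap\{\Omega\subseteq R_t\})=o(1).$$
Enclosure then gives $\Pr_\pi(F)\le1/20+o(1)$, so $\Pr_0(F)\le1/20+o(1)$. The two error bounds and the total variation estimate also give $\Pr_0(\tau<t)\le1/10+o(1)$.

Thus, for large $M$, candidate $t$ is enrolled under $H_0$ with probability at least $0.4$. Summing over $t$ proves the claim. ∎

## D Proof of Theorem 4.5

We first symmetrize the design. Draw a Haar element $g$, run the design on $(gX_t,D_t)$, and pull its regions back by $g$. This preserves success, the budget and the TPR bound. After symmetrization,
$$a_t=\Pr\nolimits_0(t\le\tau,\ x\in R_t)$$
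does not depend on $x$. By (5), the budget is at least $\sum_ta_t$. It suffices to prove
$$a_t\le r/32\quad\Longrightarrow\quad n_*\le C(t-1)\,r^{-1}\log(2/(rp)).\tag{6}$$
Indeed, (6) gives $a_t>r/32$ for at least $crn_*/\log(2/(rp))$ values of $t$.

Assume $a_t\le r/32$. If $\Pr_0(\tau<t)\ge1/2$, the event $E$ of Appendix B has null probability at least $1/4$, and (6) follows. So assume $\Pr_0(t\le\tau)>1/2$.

We build a conventional test. Simulate $k$ independent copies of the design, each on $t-1$ randomly enrolled pairs. Let $V(x)$ be the fraction of copies with $t\le\tau$ and $x\in R_t$, and put $S=\{x:V(x)\ge r/16\}$. Reject $H_0$ if either

1. fewer than $3k/8$ copies have $t\le\tau$, or
2. $P(S)\ge rp/16$.

Under $H_0$, the first event has probability at most $e^{-k/32}$. A Chernoff bound at each $x$ gives $\mathbb E_0P(S)\le e^{-kr/96}$. So the second event has probability at most $16e^{-kr/96}/(rp)$.

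Now fix an alternative. If $\Pr(t\le\tau)<1/4$, the first event has probability at least $1-e^{-k/32}$. Otherwise, the TPR bound shows that $q(x)=\mathbb EV(x)$ has average at least $r/4$ over $\Omega$. Since $q\le1$, the set $A=\{x\in\Omega:q(x)\ge r/8\}$ satisfies $P(A)\ge rp/8$.

A Chernoff bound gives $\mathbb EP(A\setminus S)\le e^{-kr/64}P(A)$. By Markov's inequality, $P(S)\ge P(A)/2\ge rp/16$ with probability at least $1-2e^{-kr/64}$.

Taking $k=\lceil Cr^{-1}\log(2/(rp))\rceil$ makes both errors at most $1/20$. This proves (6). ∎

## E Proof of Theorem 5.1

Put $A=\min\{2^k,\ k\log(d/k)\}$.

**Conventional designs.** Reject $H_0$ if some member of $\mathcal C$ contains at least $np/2$ of the $n$ candidates and their mean outcome exceeds $\gamma/2$. The Type I error is at most $|\mathcal C|e^{-np\gamma^2/16}$. The Type II error is at most $e^{-np/8}+e^{-np\gamma^2/16}$.

We have $\log|\mathcal C|\le Ck\log(d/k)$. Together with $B_{\rm conv}\le C/(\gamma p)^2$, this gives $B_{\rm conv}\le CA/(\gamma^2p)$.

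**Enclosing designs.** Fix $x$. Draw a uniform $k$-set $S$ of coordinates, and put $\Omega=\{y:y_S=x_S\}\in\mathcal C_x$. For two independent draws, $P(\Omega\cap\Omega')=p\,2^{J-k}$, where $J=|S\cap S'|$. We claim that
$$\mathbb E\exp\big(\tfrac12A\,2^{J-k}\big)\le C.\tag{7}$$

Suppose first that $d\ge k^3$. Convexity gives $2^{J-k}\le2^{-k}+J/k$, so the exponent is at most $\frac12+\frac J2\log(d/k)$. By (4), the expectation is at most $e^{1/2}(1+\sqrt{k/d})^k\le e^{3/2}$.

Suppose next that $2k\le d<k^3$, so that $k\ge2$ and $A\le2k\log k$. When $k-J>\log_2A$, the exponent is at most $1/2$. In all cases it is at most $\frac k2\log(d/k)$. Also,
$$\Pr(k-J=i)=\binom ki\binom{d-k}i\Big/\binom dk\le k^{4i}(k/d)^k .$$
The values $i\le\log_2A$ therefore contribute at most $2^{-k/2}\cdot2k^{4\log_2(2k\log k)}$, which is bounded in $k$. This proves (7).

Lemma A.2 with $u=A/(2p)$ now gives $n_{1/20}(x)\ge cA/(\gamma^2p)$ for every $x$. Both $n_\delta(x)$ and $n_*$ are at least $n_{1/20}(x)$. Hence (1) gives $B_{\rm enc}(\delta)\ge cA/(\gamma^2p)$.

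**Unrestricted designs.** Draw $\lceil5/p\rceil$ points from $P$. With probability at least $1-e^{-5}$, one of them is a responder. Applying Lemma A.3 to these singletons, with $\kappa=1$ and $\varepsilon=0.01$, gives $B_{\rm free}\le C/(\gamma^2p)$.

Conversely, the $1/p$ conjunctions on the first $k$ coordinates partition $\mathcal X$. Under $H_0$, one of them, say $\Omega$, receives at most $pB$ enrollments in expectation. By the chain rule, the Kullback–Leibler divergence of the run under $H_0$ from the run under $2\gamma\mathbf 1_\Omega$ is at most $2\gamma^2pB$. Success forces this divergence to exceed a positive constant. ∎

## F Proof of Theorem 5.2

**(a), lower bounds.** Each $x\in K$ lies in a cap of volume exactly $w=\max\{p,v(x)\}$, obtained by translating a minimizing half-space. Apply Lemma A.2 to this single cap, with $u=1/w$ and $b=e$. It gives $n_*\ge n_{1/20}(x)\ge c/(\gamma^2w)$.

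The bound on $B_{\rm enc}$ follows from (1). Taking $x$ on the boundary gives the bound on $B_{\rm conv}$.

**(a), upper bound.** We use the economic cap covering theorem (Bárány and Larman, 1988; see Bárány, 2008), in the following form. There are $\varepsilon_0,c_d,C_d>0$, depending only on $d$, such that for each $0<\varepsilon<\varepsilon_0$ there are caps $W_1,\dots,W_N$ with these properties:

- each $W_i$ has volume at most $C_d\varepsilon$;
- there are pairwise disjoint sets $W_i'\subseteq W_i\cap\{v\le\varepsilon\}$, each of volume at least $c_d\varepsilon$;
- every cap of volume at most $\varepsilon$ lies in some $W_i$.

In particular, $N\le P(v\le\varepsilon)/(c_d\varepsilon)$.

Collect these caps for every $\varepsilon_j=2^jp<\varepsilon_0$, $j\ge0$, and add $K$ itself. The number of sets collected is at most
$$1+\frac1{c_d}\sum_{j\ge0}\frac{P(v\le\varepsilon_j)}{\varepsilon_j}\le1+\frac2{c_d}\int_K\frac{dx}{\max\{p,v(x)\}},$$
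and the integral is at least one.

Given $\Omega\in\mathcal C$, take the least $j$ with $P(\Omega)\le\varepsilon_j$. Then $P(\Omega)\ge\varepsilon_j/2$. So $\Omega$ lies in a collected set and fills at least a fraction $\kappa=\min\{1,\ 1/(2C_d),\ \varepsilon_0/2\}$ of it. Lemma A.3, with error parameter $1/20$, gives a successful enclosing design with the stated budget.

**(b).** Put $\ell=\log(1/p)$. Let $z$ be the upper $p$-quantile of $\mathcal N(0,1)$, so that $z^2\le2\ell$. Since $d\ge16$, Chebyshev's inequality shows that $\|x\|^2\ge d/2$ on a set of probability at least $1/2$. Fix such an $x$.

Let $w$ be a uniform unit vector orthogonal to $x$, and put
$$\theta=\frac{z\,x}{\|x\|^2}+\sqrt{1-\frac{z^2}{\|x\|^2}}\;w,\qquad\Omega=\{y:\langle\theta,y\rangle\ge z\}.$$
Then $\|\theta\|=1$, $P(\Omega)=p$ and $x\in\Omega$. For two independent draws, $\rho=|\langle\theta,\theta'\rangle|$ satisfies
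$$\rho^2\le2(4\ell/d)^2+2\langle w,w'\rangle^2\le4/d+2\langle w,w'\rangle^2 .$$

Gaussian hypercontractivity (Nelson, 1973) gives $P(\Omega\cap\Omega')\le p^{2/(1+\rho)}$. We bound this in three cases.

- If $\rho\le1/\ell$, it is at most $p^{2-2\rho}\le e^2p^2$.
- If $1/\ell<\rho\le1/2$, it is at most $p^{4/3}\le Cp/\ell^2\le Cp\rho^2$.
- If $\rho>1/2$, it is at most $p\le4p\rho^2$.

Therefore
$$P(\Omega\cap\Omega')\le C\big(p^2+p/d+p\langle w,w'\rangle^2\big).$$
Concentration on the sphere gives $\mathbb E\,e^{cd\langle w,w'\rangle^2}\le C$. Hence $\mathbb E\,e^{uP(\Omega\cap\Omega')}\le C$ for $u=c\min\{d/p,\ 1/p^2\}$.

Lemma A.2 and (1) give the lower bound on $B_{\rm enc}$. When $d\ge1/p$, it matches $B_{\rm enc}\le B_{\rm conv}\le C/(\gamma p)^2$. ∎
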